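# Horizon-Independent Optimal Prediction with Log-Loss in Two-Dimensional Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under logarithmic loss, the minimax forecaster usually has to know the length of the game. Bartlett, Grünwald, Harremoës, Hedayati and Kotłowski (2013) found the one-dimensional exponential families for which it does not: the Gaussian, the Gamma and the Tweedie family of order 3/2. We solve the same problem for all regular two-dimensional exponential families, whether continuous, discrete or singular. The answer consists of the products of those three families and exactly five further types. One type contains the asymmetric Laplace family, and two couple a Gamma component with a Tweedie component.

## 1 Introduction

A forecaster sees outcomes $z_1,z_2,\dots$ in turn. Before each one it announces a density, and it pays minus the logarithm of that density at the outcome. Its regret compares the total payment with that of the best member of a parametric model.

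For a known horizon, normalized maximum likelihood minimizes the worst-case regret (Shtarkov, 1987). When that strategy is undefined one conditions on some initial data, which gives CNML (Grünwald, 2007). The cheaper sequential strategy, SNML, plays every round as though it were the last (Rissanen and Roos, 2007). Hedayati and Bartlett (2012) showed, under regularity conditions, that SNML, CNML and Bayesian prediction with Jeffreys prior agree precisely when SNML is exchangeable.

Bartlett et al. (2013) determined when this happens for one-dimensional exponential families. In higher dimensions they had only examples, namely products and Gaussian models with unknown mean and scale. They did not expect the Tweedie family to combine with the others in any further way.

The closest later work is Harremoës (2018). He showed, in any dimension, that CNML is Bayesian exactly when the renormalized saddlepoint approximation is exact for the conjugate family. He pointed to the reproductive models of Barndorff-Nielsen and Blæsild (1983) as a source of examples; see also Blæsild and Jensen (1985). He considered a complete list in dimension two or more to be out of reach. Kontsevich and Odesskii (2023) study a related local problem for formal Fourier transforms, with a classification in one variable and partial results in two.

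We give the complete list for regular families in dimension two. In dimension one, a Taylor expansion leads to ordinary differential equations that can be solved. In dimension two we work instead from the boundary of the convex support and from small, fractional sample sizes. Along the way we extend the one-dimensional theorem for regular families to an identity with an arbitrary weight.

Section 2 fixes the setting. Section 3 leads up to the classification, Theorem 7. Section 4 discusses its scope, and the appendix contains the full proofs.

## 2 Set-Up

Let $d\in\{1,2\}$, and let $\mu$ be a measure on $\mathbb R^d$ that is not carried by an affine hyperplane. The experts are the i.i.d. laws with $\mu$-densities
$$p_\theta(z)=e^{-\langle\theta,z\rangle-A(\theta)},\qquad A(\theta)=\ln\int e^{-\langle\theta,z\rangle}\mu(dz),\qquad \theta\in\Theta=\{A<\infty\}.$$
The minus sign, as in Letac (2021), makes duality symmetric. All families are *regular*: $\Theta$ is nonempty and open. For $d=2$ we write $z=(x,y)$ and $\theta=(s,t)$, and for $d=1$ we use $x$ and $s$.

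Let $M$ be the interior of the convex hull of the support of $\mu$. Put
$$F(z)=\sup_\theta\ln p_\theta(z),\qquad D(z,\theta)=F(z)+A(\theta)+\langle\theta,z\rangle,\qquad J=(\det A'')^{1/2}.$$
The mean map $-\nabla A$ is a bijection from $\Theta$ to $M$, with inverse $\hat\theta=-\nabla F$ (Barndorff-Nielsen, 1978). For $z\in M$, $D(z,\theta)$ is the Kullback–Leibler divergence of $p_{\hat\theta(z)}$ from $p_\theta$, and its sublevel sets in $\Theta$ are compact. Jeffreys prior is $J\,d\theta$.

The maximized likelihood of $z^n=(z_1,\dots,z_n)$ is $\hat p(z^n)=e^{nF(\bar z_n)}$. Given $z^m$, CNML with horizon $n$ normalizes $\hat p(z^n)$ over $z_{m+1},\dots,z_n$. SNML predicts $z_{i+1}$ by normalizing $\hat p(z^{i+1})$ over $z_{i+1}$ alone.

The family is *SNML exchangeable* if, for some $m$ and all $n>m$, the SNML density of $z_{m+1},\dots,z_n$ given $z^m$ is defined and symmetric in these variables, $\mu^n$-almost everywhere.

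## 3 Main Results

Each preparatory result is followed by the idea of its proof. The proofs themselves are in the appendix.

### 3.1 Definitions

Two families are *equivalent* if an invertible affine map of $z$ carries one to the other. In terms of $A$, we may change $\theta$ affinely and add an affine function. Up to equivalence, the Gaussian location, Gamma and Tweedie 3/2 families have $A=s^2$, $A=-k\ln s$ and $A=1/s$.

A *Legendre pair* $(A,F)$ consists of closed convex functions with $F(z)=\sup_\theta(-\langle\theta,z\rangle-A(\theta))$. We require them to be real analytic with positive definite Hessians on the interiors $\Theta,M$ of their domains, and $-\nabla A$ to map $\Theta$ onto $M$. Then $(F,A)$ is also a Legendre pair. We define $D$, $J$ and $\hat\theta$ as before.

Positive analytic functions $w$ on $\Theta$ and $g$ on $M$ are *exact weights* for $(A,F)$ if, for some function $V$,
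$$\int_{D(z,\theta)\le r}w(\theta)\,d\theta=g(z)V(r)<\infty\qquad(z\in M,\ r>0).\tag{1}$$
Put $C(n)=\int e^{-nr}dV(r)$ and $n_0=\inf\{n>0:C(n)<\infty\}$. Then
$$\int e^{-n\langle\theta,z\rangle-nA(\theta)}w(\theta)\,d\theta=C(n)\,g(z)\,e^{nF(z)}\qquad(\operatorname{Re}n>n_0).\tag{2}$$
Conversely, (2) for all large real $n$ implies (1), by uniqueness of Laplace transforms.

### 3.2 Lemmas that Characterize Exchangeability by Exact Weights

The first lemma is a form of the integral criterion of Bartlett et al. (2013) and Harremoës (2018). We prove it because we need it at every point of $M$, starting from an almost-everywhere hypothesis.

**Lemma 1.** *If the family is SNML exchangeable, then $(J,1)$ are exact weights. Conversely, suppose that $(J,1)$ are exact and that $\hat p(z^n)<\infty$ a.e. for large $n$. Then for large $m$, SNML, CNML and Bayesian prediction with Jeffreys prior coincide, and the family is SNML exchangeable.*

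*Proof sketch.* Exchangeability makes every coefficient of a Laplace expansion constant in $z$. Analyticity then gives (1).

**Lemma 2.** *Let $(w,g)$ be exact for $(A,F)$.*

*(a) We have $n_0<\infty$ and $w(\hat\theta(z))\propto g(z)J(\hat\theta(z))$. If $g=1$, then (2) holds on the closure of $M$ for real $n>n_0$.*

*(b) On a line contained in $M$, $F$ is quadratic and $g$ extends to an entire function. On a half-line contained in $M$, $F=O(|z|^2)$.*

*(c) If $F=\infty$ on $\partial M$, then $(g,w)$ are exact for $(F,A)$.*

*Proof sketch.* Part (b) comes from complex $n$ in (2), and part (c) from formal Fourier inversion.

**Lemma 3.** *Let $(w,g)$ be exact for a regular one-dimensional family. Up to equivalence, one of the following holds.*

- *The family is Gaussian and $n_0=0$.*
- *The family is Tweedie 3/2 and $C(n)\propto n^{-1/2}$.*
- *$A=-k\ln s$ and $w\propto\ell(s)/s$, where $\ell=s^\beta$ with $\beta\in\mathbb R$, or $\ell=s+c$ with $c>0$.*

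*Proof sketch.* Letting $n\downarrow n_0$ restricts the weights, and the weights determine $A$.

With $g=1$, Lemmas 1 and 3 recover the list of Bartlett et al. for regular families. We need general weights because they appear on the edges of two-dimensional families.

### 3.3 The Five Types and the Main Theorem

Consider the following functions, where $c\ge0$.

| Type | $A(s,t)$ | $\Theta$ | Range of $k$ | $\beta$ |
|---|---|---|---|---|
| I | $-k\ln s+t^2/(s+c)$ | $s>0$ | $k\ge\frac12$ | $0$ |
| II | $-k\ln(s-t^2)$ | $s>t^2$ | $k>0$ | $-\frac12$ |
| III | $-k\ln s+(s+c)^2/t$ | $s,t>0$ | $k\ge2$ | $0$ |
| IV | $-k\ln(s-1/t)$ | $s>1/t>0$ | $k>0$ | $-\frac12$ |
| V | $k\ln(1/s+1/t)$ | $s,t>0$ | $k\ge1$ | $\frac12$ |

**Lemma 4.** *For every $k>0$, the weights $(J,1)$ are exact for each function in the table, with*
$$C(n)=\sqrt{2\pi k/n}\;\Gamma(N+\beta)\,N^{-\beta}(e/N)^N,\qquad N=nk.\tag{3}$$
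*The function is the cumulant function of a positive measure if and only if $k$ is in the stated range. The resulting families are regular and SNML exchangeable, as are all products of two Gaussian, Gamma or Tweedie 3/2 families.*

*Proof sketch.* All the integrals reduce to Gaussian, Gamma and inverse Gaussian integrals.

Type I with $k=\frac12$ and $c=0$ is the normal model with unknown mean and variance. In types II and IV, $X$ is Gamma and $Y$ is the value at time $X$ of a Brownian motion with drift or of a Tweedie process.

The integrals for types I–IV are essentially classical. The posteriors in I and III are combinations of the kind studied by Barndorff-Nielsen and Blæsild (1983, 1988). Those in II and IV have the form of the laws of sufficient statistics of normal and inverse Gaussian samples. The new assertion is that the list is complete.

**Example.** Type V with $k=1$ is the asymmetric Laplace family $\frac{st}{s+t}e^{-su_+-tu_-}$, $u\in\mathbb R$. Let $X$ and $Y$ be the sums of the positive and negative parts of $n$ outcomes. Then $\hat p=(n/e)^n(\sqrt X+\sqrt Y)^{-2n}$, and horizon independence can be seen directly from
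$$\int_{\mathbb R}\big(\sqrt{X+u_+}+\sqrt{Y+u_-}\big)^{-2n-2}du=\Big(\frac2n-\frac2{2n+1}\Big)(\sqrt X+\sqrt Y)^{-2n}.$$

In the next two theorems, the family is regular and two-dimensional and $(J,1)$ are exact. A *product* is a family equivalent to one with $A=A_1(s)+A_2(t)$.

**Theorem 5.** *If every supporting line of $M$ is $\mu$-null, the family is a product or is equivalent to type I or II.*

*Proof sketch.* Identity (2) holds in both directions. If neither $\Theta$ nor $M$ contains a line, letting $n\to0$ shows that $M$ is a quadrant and that the family splits.

**Theorem 6.** *If some supporting line of $M$ has positive measure, the family is a product or is equivalent to type III, IV or V.*

*Proof sketch.* Some edge carries a one-dimensional family with exact weights. Gaussian and Tweedie edges force a product. At a Gamma edge, an expansion in the square root of the distance to the edge determines the whole family.

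**Theorem 7.** *A regular two-dimensional natural exponential family is SNML exchangeable if and only if it is equivalent to one of the following:*

- *a product of two families, each Gaussian, Gamma or Tweedie 3/2;*
- *a family of type I, II, III, IV or V, with $k$ in the stated range.*

*For these families, given enough initial data, CNML does not depend on the horizon and equals both SNML and Bayesian prediction with Jeffreys prior.*

*Proof.* Sufficiency and the last statement follow from Lemmas 4 and 1.

Conversely, exchangeability makes $(J,1)$ exact by Lemma 1, so Theorem 5 or 6 applies. Lemma 4 gives the range of $k$. For a product, $C(n)=\int e^{-nD}J$ is a function of $x$ times a function of $y$, so both factors are constant. Lemma 3 then identifies the two components. ∎

## 4 Discussion

Several features of the list do not occur in dimension one. The Tweedie family can be coupled with the Gamma family. Exchangeability can also hold when no observation is a possible mean value, as in the asymmetric Laplace family. Finally, the integral criterion has solutions that are not statistical models, such as type III with $k<2$.

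Theorem 7 concerns regular families. Unlike Bartlett et al. in dimension one, we do not treat truncated parameter sets or natural parameter spaces that are not open. Dimensions three and higher remain open.

## Appendix

### Proof of Lemma 1

Put $K_n(z,\xi)=\sup_\theta p_\theta(\xi)e^{-nD(z,\theta)}$ and $S_n(z)=\int K_n(z,\xi)\mu(d\xi)$. The SNML density is
$$\frac{\hat p(z^n)}{\hat p(z^m)\prod_{i=m}^{n-1}S_i(\bar z_i)}.$$
Swapping the last two outcomes shows that, for $n>m$, $S_n(\bar z_n)$ a.e. does not depend on $z_n$. Being symmetric, it a.e. equals a finite constant $c_n$.

By the law of large numbers, the distance from any point of $M$ to $E_n=\{z\in M:S_n(z)=c_n\}$ tends to zero. Since $e^{nF}S_n$ is convex, some $S_{n_1}$ is bounded on a closed ball $W\subset M$.

The next estimates are uniform on $W$. Fix a small $\delta>0$. Parameters with $D>\delta$ contribute at most $e^{-(n-n_1)\delta}K_{n_1}$ to $K_n$. Since
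$$p_\theta(\xi)/p_{\hat\theta}(\xi)=e^{-\langle\theta-\hat\theta,\xi-z\rangle-D(z,\theta)},$$
the supremum over $D\le\delta$ lies between $p_{\hat\theta}(\xi)$ and $p_{\hat\theta}(\xi)\exp\min(c|\xi-z|^2/n,\ \eta|\xi-z|)$, where $\eta\to0$ with $\delta$.

Put $z'=z+(\xi-z)/(n+1)$. It follows that, after discarding exponentially small mass from $K_n\mu$, the point $z'$ stays near $z$ and the first two moments of $z'-z$ are $O(n^{-2})$.

Let $Z_n(z)=\int\chi e^{-nD(z,\theta)}J\,d\theta$, where the compactly supported cutoff $\chi$ equals 1 near $\hat\theta(W)$. These functions are uniformly bounded. Since $p_\theta(\xi)e^{-nD(z,\theta)}=K_n(z,\xi)e^{-(n+1)D(z',\theta)}$,
$$Z_n(z)=\int Z_{n+1}(z')K_n(z,\xi)\,\mu(d\xi).$$
Laplace's method gives $(n/2\pi)^{d/2}Z_n\sim\sum_i a_i(z)n^{-i}$, with $a_0=1$ and $a_i$ analytic on $M$. Suppose $a_0,\dots,a_{j-1}$ are constant. For $z\in E_n\cap W$ the recursion gives
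$$\frac{\sum_{i\le j+1}a_i(z)n^{-i}}{\sum_{i\le j+1}a_i(z)(n+1)^{-i}}=c_n\Big(\frac n{n+1}\Big)^{d/2}+O(n^{-j-2}).$$
The left side is a quantity independent of $z$, plus $j\,a_j(z)n^{-j-1}+O(n^{-j-2})$. So $a_j$ is constant on $W$, and hence on $M$.

The Jeffreys volume of $\{D(z,\cdot)\le r\}$ is analytic in $r>0$. Near zero, by the Morse lemma, it is $r^{d/2}$ times a convergent power series determined by the $a_i(z)$. It is therefore independent of $z$.

For the converse, Lemma 2(a) gives $\int p_\theta(z^n)J\,d\theta=C(n)\hat p(z^n)$ for $n>n_0$. Thus the Bayesian conditional density equals CNML for every horizon. It then equals SNML, and it is symmetric. ∎

### Proof of Lemma 2

(a) Fix $z$, and let $z_i$ run over the points $z\pm\epsilon e_j$, with $\epsilon$ small. We have
$$D(z_i,\theta)=D(z,\theta)+D(z_i,\hat\theta)+\langle\theta-\hat\theta,z_i-z\rangle.$$
The middle term is $O(\epsilon^2)$. So there is $\delta>0$ such that $\min_iD(z_i,\theta)\le D(z,\theta)-\delta$ whenever $D(z,\theta)\ge1$. Hence $V(r+\delta)\le\text{const}\cdot V(r)$ for $r\ge1$, and $n_0<\infty$.

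Letting $r\to0$ in (1) gives $w\propto gJ$ and $V(r)\sim\text{const}\cdot r^{d/2}$. In particular, $C(n)\sim\text{const}\cdot n^{-d/2}$ on every ray in the open right half-plane.

If $g=1$, both sides of (2) are lower semicontinuous convex functions of $z$, so they also agree on $\partial M$.

(b) Restrict $F$ and $g$ to a line $z_0+\zeta v$ with $z_0\in M$. Call the restrictions $f$ and $g$, and let $I\ni0$ be their interval of definition. Fix $\tau\in\mathbb R$ and take $n=\rho(1+i\tau)$ with $\rho$ large. The left side of (2) extends $ge^{nf}$ holomorphically to the strip $\{\operatorname{Re}\zeta-\tau\operatorname{Im}\zeta\in I\}$.

So $g'/g+nf'$ is meromorphic there, with simple poles and integer residues, for all large $\rho$. This forces $f'$ to have no poles. Thus $f$ and $g$ extend to each strip, and hence to $(\mathbb C\setminus\mathbb R)\cup I$.

For $\operatorname{Im}\zeta>0$ choose $\tau=\operatorname{Re}\zeta/\operatorname{Im}\zeta$. Taking absolute values in (2) gives
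$$|C(n)g(\zeta)e^{nf(\zeta)}|\le C(\rho)g(0)e^{\rho f(0)}.$$
Letting $\rho\to\infty$ yields $\operatorname{Im}\frac{f(\zeta)-f(0)}\zeta\ge0$.

By the Nevanlinna representation, this quotient is an affine function plus $\int(\frac1{\lambda-\zeta}-\frac\lambda{1+\lambda^2})\sigma(d\lambda)$, with $\sigma$ carried by $\mathbb R\setminus I$. It is affine if $I=\mathbb R$, and it is $O(\zeta)$ as $\zeta\to+\infty$ if $I\supset[0,\infty)$.

(c) We use formal Fourier inversion, as in Kontsevich and Odesskii (2023, Remark 1.3). Let $\mathcal A_n$ and $\mathcal B_n$ be the Laplace expansions of integration against $(n/2\pi)^{d/2}e^{-nD}$ in $\theta$ and in $z$, respectively. After identifying $z$ with $\hat\theta(z)$, they are formal series in $1/n$ of differential operators. Differentiation and integration by parts give
$$\mathcal A_n\theta=-(\nabla F+n^{-1}\partial_z)\mathcal A_n,\qquad z\mathcal A_n=-\mathcal A_n(\nabla A-n^{-1}\partial_\theta),$$
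and symmetrically for $\mathcal B_n$.

Hence $\mathcal B_{-n}\mathcal A_n$ commutes with multiplication by $\theta$ and with $\nabla A-n^{-1}\partial_\theta$. The first property makes it multiplication by a series of functions, and the second makes these functions constant. Its leading term is 1.

By (2), $\mathcal A_nw$ is a constant series times $g$. So $\mathcal B_ng$ is a constant series times $w$. Therefore the expansion of $w(\theta)^{-1}\int_{D\le r}g\,dz$ at $r=0$ does not depend on $\theta$. The sets $\{D(\cdot,\theta)\le r\}$ are compact in $M$, so analyticity in $r$ finishes the proof as in Lemma 1. ∎

### Proof of Lemma 3

We first prove three facts about any one-dimensional Legendre pair with exact weights.

**(L1)** *If $n_0>0$, then $ge^{n_0F}$ is the Laplace transform of a measure on the finite endpoints of $\Theta$.*

We use the device of Patterson (1976). Choose $\ln h$ increasing, concave and piecewise linear, with slopes tending to zero so slowly that $\int he^{-n_0r}dV=\infty$. Fix $x_0$ and write $D_*=D(x_0,\cdot)$. Let $E_n$ denote expectation under the law proportional to $h(D_*)e^{-nD_*}w$. As $n\downarrow n_0$, $D_*\to\infty$ in probability.

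With $\Delta=F(x)-F(x_0)+s(x-x_0)$, identity (1) gives
$$E_n\big[e^{-n\Delta}h(D_*+\Delta)/h(D_*)\big]=g(x)/g(x_0).$$
The logarithm of the ratio of $h$'s is at most $\epsilon|\Delta|+O_\epsilon(1)$ in absolute value. So $E_ne^{-n_0s(x-x_0)}$ stays bounded for every $x\in M$, which gives tightness and uniform integrability. Any limit law is carried by $\partial\Theta$ and satisfies $Ee^{-n_0\Delta}=g(x)/g(x_0)$.

**(L2)** *If $n_0=0$ and $\inf M=0$, then $g=c_1x^{-\gamma}+g_1$, where $c_1\ge0$, $\gamma>0$, and $g_1$ is the Laplace transform of a measure on $(-\infty,0]$. If $\Theta=(0,\infty)$, then $g_1$ is constant. If $c_1>0$, then $\int_\lambda^{2\lambda}w$ is regularly varying at infinity with index $\gamma$.*

The measures $e^{-nA(u/n)}w(u/n)\,du/(nC(n))$ have Laplace transforms $ge^{nF}$. As $n\to0$ they converge vaguely to a measure with transform $g$.

On $u>0$ we have $nA(u/n)\to0$ locally uniformly. There the limit is a limit of normalized dilates of $w$, so every dilation maps it to a multiple of itself. It is therefore zero or proportional to $u^{\gamma-1}du$, with $\gamma>0$ by local finiteness. All three claims follow.

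**(L3)** *Let $\Theta=M=(0,\infty)$, and suppose $\hat w(u)=\int e^{-us}w\,ds<\infty$ for all $u>0$. Then $w\propto s^{\beta-1}$ and $g\propto x^{-\beta}$ with $\beta>0$. Up to an additive constant, either $A=-k\ln s$, or $A=k/s$ and $\beta=\frac12$.*

Both $A$ and $F$ are decreasing and sublinear at infinity, so $n_0=0$. Put $x=u/n$ in (2) and let $n\to0$. This gives $\hat w(u)=\lim C(n)g(u/n)$. So $\hat w(\lambda u)/\hat w(u)$ does not depend on $u$, and $w\propto s^{\beta-1}$. Next fix $x$, substitute $s=u/n$ in (2), and let $n\to0$. This gives $g\propto x^{-\beta}$.

By Lemma 2(a), $x=-A'(s)$ satisfies $-dx/ds=c\,s^{2\beta-2}x^{2\beta}$. It also maps $(0,\infty)$ onto itself. For $\beta\ne\frac12$ this forces $xs$ to be constant.

For $\beta=\frac12$ it gives $x\propto s^{-c}$. If $c\ne1$, scaling shows that $V\propto\sqrt r$. The left side of (1), with $w=s^{-1/2}$, is asymptotic to $2\sqrt{2r/(cx)}$ as $r\to0$ and to $2\sqrt{r/x}$ as $r\to\infty$. So $c=2$.

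Now consider a regular family. If $M=\mathbb R$, it is Gaussian by Lemma 2(b), and $n_0=0$ by (L1). Otherwise there are two cases.

**Case 1: $F$ is finite at a finite endpoint of $M$.** Normalize so that this endpoint is $\inf M=0$ and $F(0)=0$. Then $A(s)\to0$ as $s\to\infty$. As $x\to0$, the function $\hat s=-F'$ satisfies $\hat s\to\infty$ and $x\hat s\to0$. If $n_0>0$, then by (L1) we may take $\Theta=(0,\infty)$ and $g=e^{-n_0F}$.

Differentiating (2) gives
$$\Psi_n(u):=\int se^{-us-nA}w\,ds=C(n)e^{nF}\,(\hat sg-g'/n)\big|_{x=u/n}.$$
By (L1) and (L2), as $u\to0$ this is asymptotic to $C(n)(1-n_0/n)g(0)\hat s(u/n)$ if $g$ is bounded near 0. Otherwise $n_0=0$, and it is asymptotic to $C(n)n^{-1}|g'(u/n)|$.

In both cases $\Psi_n(u)\to\infty$. The divergence comes from $s\to\infty$, where $A\to0$, so $\Psi_n(u)/\Psi_{n'}(u)\to1$. Hence $C^*(n)=C(n)(1-n_0/n)$ has ratios $C^*(n)/C^*(n')$ that depend only on $n/n'$. So $C^*$ is a power, and necessarily $C^*\propto n^{-1/2}$.

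Put $(w^*,g^*)=(w,g)$ if $n_0=0$, and $(w^*,g^*)=(sw,\hat sg)$ otherwise. These weights are exact, with function $C^*$. Fix $x$, let $s_\pm$ solve $D(x,s)=r$, and set
$$m_j(r)=\sum_\pm \frac{s_\pm^j\,w^*(s_\pm)}{|\partial_sD(x,s_\pm)|}.$$
The Laplace transform of $m_j$ is $C^*e^{-nF}(-n^{-1}\partial_x)^j(g^*e^{nF})$. So $\sqrt r\,m_j$ is a polynomial in $r$. We also have
$$m_{j+2}=(s_++s_-)m_{j+1}-s_+s_-m_j,\qquad m_0m_2>m_1^2.$$
Thus $s_++s_-$ and $s_+s_-$ are rational in $r$.

The graph of $A$ therefore lies on an irreducible algebraic curve. For every $x\in M$, a generic complex line of slope $-x$ meets this curve in at most two affine points. Choosing a slope that is not an asymptotic direction shows that the curve is a conic.

Since $A(\infty)=0$, the conic has the form $A\cdot(s-s_0+\lambda A)=c$. If $\lambda\ne0$, then $A$ has no poles, so regularity forces $\Theta=\mathbb R$. But then $e^A$ is entire, while $A'$ has branch points. So $\lambda=0$ and the family is Tweedie.

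If $n_0>0$, then $g^*\propto x^{-1/2}e^{2n_0\sqrt{cx}}$, which contradicts (L2) for $(w^*,g^*)$. So $C=C^*$.

**Case 2: $F=\infty$ on $\partial M$.** By Lemma 2(c), $(g,w)$ are exact for $(F,A)$. By Lemma 2(b), $\Theta\ne\mathbb R$. We may therefore take $\Theta=M=(0,\infty)$.

If $w$ or $g$ has a Laplace transform that is finite on $(0,\infty)$, then (L3) gives a Gamma family with power weights. The alternative $A=k/s$ is excluded by $F(0)=\infty$, and $F=k/x$ by regularity.

Otherwise, (L1) and (L2), applied in both directions, give
$$g=c_0+c_1x^{-\gamma},\qquad w=d_0+d_1s^{-\delta},\qquad c_1,d_1>0,\quad\gamma,\delta\ge1.$$
The regular variation in (L2) forces $\gamma=\delta=1$ and $c_0,d_0>0$.

Scale so that $w=gJ$, that is, $g^2dx=-w^2ds$ along $x=-A'(s)$. Integration gives $x=k_1/s+O(s^{-2}\ln s)$ at infinity and $x=k_0/s+O(|\ln s|)$ at zero. So $A=-k_i\ln s+a_i+o(1)$, with $i=1$ at infinity and $i=0$ at zero.

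Put $L=\ln(r/x)$. As $r\to\infty$, the left side of (1) is
$$\frac{d_0}x\big(r-F(x)+k_1L-a_1\big)+\frac{d_1}{k_0}\big(r-F(x)+k_0L-a_0\big)+o(1).$$
After division by $g(x)$ this must be independent of $x$. The terms in $r$ give $g\propto d_0/x+d_1/k_0$. The terms in $\ln r$ give $k_0=k_1=:k$. The constant terms give
$$F=-k\ln x+\lambda/(c_0x+c_1)+\text{const}.$$
Now $g^2=w(-F')^2F''$ is an identity of rational functions. At $x=-c_1/c_0$ it fails unless $\lambda=0$. So the family is Gamma and $w\propto(s+c)/s$. ∎

### Proof of Lemma 4

**Exactness.** Let $q(t)=t^2$ on $\mathbb R$, or $q(t)=1/t$ on $(0,\infty)$ with $y\geq 0$. For $a>0$, the Gaussian and inverse Gaussian integrals read
$$\int e^{-n(aq(t)+yt)}\sqrt{aq''(t)}\,dt=\sqrt{2\pi/n}\;e^{-n\min_t(aq+yt)}.\tag{4}$$
This shows exactness for the Gaussian and Tweedie families. The Gamma family is exact with $C(n)=\sqrt k\,\Gamma(N)(e/N)^N$. Products follow.

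In types I and III, $A=-k\ln s+a(s)q(t)$ and $J=\sqrt{kaq''}/s$. The minimum in (4) is $-y^2(s+c)/4$ or $2\sqrt y\,(s+c)$. Both are affine in $s$, so a Gamma integral remains, and (3) follows.

In types II and IV put $\sigma=s-q(t)$, so that $J=k\sigma^{-3/2}\sqrt{q''}$. By (4), the left side of (2) is
$$\sqrt{2\pi}\,k\,\Gamma(N-\tfrac12)(nx)^{-N}e^{-n\min_t(xq+yt)}.$$
Since $F=k\ln(k/(ex))-\min_t(xq+yt)$, this gives (3).

In type V,
$$e^{-nA}J=\sqrt2\,k(st)^{-3/2}\Big(\frac1s+\frac1t\Big)^{-N-1}=\frac{\sqrt2\,k(st)^{-3/2}}{\Gamma(N+1)}\int_0^\infty a^Ne^{-a/s-a/t}\,da.$$
Apply (4) in $s$ and in $t$, integrate over $a$, and use the duplication formula. The left side of (2) becomes
$$\sqrt{2\pi}\,\Gamma(N+\tfrac12)\,n^{-N-1}(\sqrt x+\sqrt y)^{-2N}.$$
Since $F=k\ln(k/e)-2k\ln(\sqrt x+\sqrt y)$, this again gives (3).

**Existence.** For types II and IV, use $e^A=\Gamma(k)^{-1}\int_0^\infty e^{-sx}e^{xq(t)}x^{k-1}dx$.

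For type I,
$$e^A=(4\pi)^{-1/2}s^{1/2-k}(1+c/s)^{1/2}\int e^{-ty-(s+c)y^2/4}\,dy.$$
The prefactor is completely monotone for $k\ge\frac12$, because $\ln(1+c/s)$ is.

For type III, let $S$ have the semicircle law on $[-2,2]$, so that $Ee^{uS}=\sum_i u^{2i}/(i!(i+1)!)$. Then
$$e^A=s^{-k}+s^{-k}(s+c)^2\int_0^\infty e^{-ty}\,Ee^{-(s+c)\sqrt yS}\,dy,$$
and $s^{-k}(s+c)^2$ is completely monotone for $k\ge2$.

For type V, $e^A-s^{-k}-t^{-k}$ is the integral over $(s,\infty)\times(t,\infty)$ of
$$\partial_s\partial_te^A=\text{const}\cdot(k-1)\int_{\mathbb R^4\times\mathbb R^4}e^{-s|u|^2-t|v|^2}|u+v|^{2k-4}\,du\,dv,$$
where the constant is positive. So $e^A$ is the Laplace transform of a positive measure for $k\ge1$.

In each case $A\to\infty$ at $\partial\Theta$, so the family is regular. These measures, and the product measures, are carried by $\{F<\infty\}$, with one exception. For type I with $k=\frac12$ there is a nonatomic part on the parabola $\partial M$, and then the average of two or more outcomes lies in $M$ a.e. Lemma 1 now gives exchangeability.

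**Necessity of the ranges.** Suppose the measure exists. In types III and V, the function $\lim_{t\to\infty}t(e^A-s^{-k})$ is a limit of Laplace transforms of positive measures, and hence log-convex. It equals $s^{-k}(s+c)^2$ and $ks^{1-k}$ respectively.

In type I, the density at $y=0$ of the $y$-marginal of $e^{-sx}\mu$ is log-convex for the same reason. It is proportional to $s^{-k}(s+c)^{1/2}$. Log-convexity at large $s$ gives the three bounds on $k$. ∎

### A criterion for products

Let $d=2$, let $(J,1)$ be exact, and suppose $n_0=0$. Fix $z_0\in M$, and let $\nu_n$ be the law of $n\theta$ under $e^{-nD(z_0,\theta)}J\,d\theta/C(n)$. By (2), its Laplace transform at $v$ is $e^{n(F(z_0+v)-F(z_0))}$. So $(\nu_n)_{n>0}$ is a convolution semigroup.

Its Lévy measure $\Pi$ is the vague limit of $\nu_n/n$ away from the origin as $n\to0$. The Lévy–Khintchine formula (Sato, 1999, Sections 8 and 25) gives
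$$F(z_0+v)=\text{affine}+Q(v)+\int\big(e^{-\langle u,v\rangle}-1+\langle u,v\rangle\big)\Pi(du),$$
where $Q$ is a nonnegative quadratic form.

**Lemma 8.** *In this situation the family is a product if either*

*(i) $M$ contains a line, or*

*(ii) $M=(0,\infty)^2$, $\Theta$ contains no line, and $\Pi((0,\infty)^2)=0$.*

*Proof.* Let $v$ be a recession direction of $M$. By Lemma 2(b), $F$ cannot grow exponentially along $v$, so $\Pi\{u:\langle u,v\rangle<0\}=0$.

In (i), take the line in the $x$-direction. Then $\Pi$ is carried by $\{s=0\}$, so $F$ is a quadratic polynomial plus a function of $y$. A shear removes the cross term.

In (ii), $\Pi$ is carried by the two axes. Since $\Theta$ contains no line, $F$ grows at most linearly in an open set of directions, so $Q=0$.

In both cases $F=F_1(x)+F_2(y)$. ∎

### Proof of Theorem 5

Let $b\in\partial M$, and let $u$ be an inner normal at $b$. Since the supporting line is null, $p_{\theta+\lambda u}(b)\to\infty$ as $\lambda\to\infty$. So $F=\infty$ on $\partial M$, and Lemma 2(c) gives
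$$\int_Me^{-n\langle\theta,z\rangle-nF(z)}dz=\tilde C(n)J(\theta)e^{nA(\theta)}.\tag{5}$$
This holds for all $n>0$, because $D(\cdot,\theta)$ is convex with bounded sublevel sets.

**Case 1: $\Theta$ contains a line.** Take the line in the $t$-direction. By Lemma 2(b) for $(F,A)$, we have $A=a(s)t^2+b(s)t+a_0(s)$, and $J$ is entire in $t$.

The Schur complement formula gives
$$J^2=2a\,\partial_s^2\Big[a_0-\frac{(y+b)^2}{4a}\Big]\quad\text{evaluated at }y=-2at-b.$$
This is a positive polynomial in $t$ of degree at most two. It has an entire square root, so it is constant in $t$. Therefore $1/a$ and $b/a$ are affine. Up to equivalence, $A=A_0(s)+t^2/\ell(s)$ with $\ell$ affine and positive.

If $\ell$ is constant, the family is a product. Otherwise, set $y=0$ in (2) and integrate out $t$. This shows that the regular family $A_0$ has exact weights. It is not Gaussian, because $\ell>0$ on its parameter space. It is not Tweedie, because $F=\infty$ on $\partial M$. By Lemma 3 it is Gamma, and we have type I.

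**Case 2: $M$ contains a line and $\Theta$ does not.** Write $M=I\times\mathbb R$. By Lemma 2(b), $F=a(x)y^2+b(x)y+a_0(x)$.

If $I=\mathbb R$, then $F$ is quadratic. If $I$ is bounded, then $\Theta$ is invariant under translation in $s$. Both would put a line in $\Theta$, so we may take $I=(0,\infty)$.

For each $t$, the function
$$f_t(x)=\min_y(F+ty)=a_0-(t+b)^2/(4a)$$
forms a Legendre pair with $A(\cdot,t)$, whose domain is a half-line $(q(t),\infty)$. Integrating out $y$ in (5) shows that $(a^{-1/2},J(\cdot,t))$ are exact weights for this pair. Their function $C$ does not depend on $t$.

Every $f_t$ is convex, so $1/a$ is concave. It is therefore nondecreasing and of at most linear growth. By (L3), $a^{-1/2}\propto x^{\beta-1}$ with $\beta\ge1$, and
$$f_t(x)=-k(t)\ln x-q(t)x+q_1(t).$$
By Stirling's formula, the function $C$ of this pair is proportional to
$$n^{-1/2}\Big(1+\frac{6\beta^2-6\beta+1}{12nk(t)}+\cdots\Big).$$
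So $k$ is constant. Then $q$ and $q_1$ are polynomials of degree at most two, and $1/a$ is both affine and a power of $x$.

If $1/a$ were constant, $q$ would be affine and $\Theta$ would be a half-plane. So $1/a\propto x$, $q$ is a strictly convex quadratic, and $q_1$ is affine. Thus $A=-k\ln(s-q(t))+\text{affine}$, which is type II.

**Case 3: neither set contains a line.** Normalize so that $0\in\Theta$ and $A(0)=0$, and let $z_0$ be the mean of $\mu$. As $n\downarrow0$,
$$nF(z_0+v/n)\uparrow F_\infty(v)=\sup_{\theta\in\Theta}(-\langle\theta,v\rangle).$$
The cone $\mathcal K=\{F_\infty<\infty\}$ has interior points and consists of recession directions of $M$.

Substitute $z=z_0+v/n$ in (5) and let $n\to0$. Then $n^2\tilde C(n)$ tends to some $1/c\in(0,\infty)$, and
$$J(\theta)=c\int_{\mathcal K}e^{-\langle\theta,v\rangle-F_\infty(v)}dv.\tag{6}$$

Choose $u$ with $\int_Me^{-\langle u,z\rangle}dz<\infty$, and let $b$ minimize $\langle u,\cdot\rangle$ on $\overline M$. Put $\theta=u/n$ in (5) and let $n\to0$. Using (6) and $nA(u/n)\to-\langle u,b\rangle$, we get
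$$\int_Me^{-\langle u,z\rangle}dz=\int_{b+\mathcal K}e^{-\langle u,z\rangle}dz.$$
Since $b+\mathcal K\subset\overline M$, the set $M$ is a translated cone. We may take $M=(0,\infty)^2$. Then (6) gives
$$\lambda^2J(\lambda s,\lambda t)\to\text{const}/(st)\qquad(\lambda\to\infty),\tag{7}$$
locally uniformly on the open quadrant.

Next we show that $n_0=0$. By (6), $\psi=\ln J$ is convex. By (5) with $n=1$, the log-concave density proportional to $e^{-D(\cdot,\theta)}$ has covariance $A''+\psi''$ and maximum $1/(\tilde C(1)J)$.

For log-concave densities $f$ in the plane, $(\sup f)^2\det\operatorname{Cov}$ is bounded by an absolute constant (Lovász and Vempala, 2007, Theorem 5.14). Hence $\det(A''+\psi'')\le K\det A''$ for some $K$, and so $\psi''\le KA''$.

Thus a divergence ball of radius $r$ lies in the Bregman ball of $\psi$ with the same centre and radius $Kr$. Take the centre $(\lambda,\lambda)$ and let $\lambda\to\infty$. By (7) and convexity,
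$$V(r)\le\text{const}\iint_{s+t-\ln(st)\le Kr+3}\frac{ds\,dt}{st}=O(r^2)\qquad(r\to\infty).$$
So $n_0=0$.

By (7) again, on the open quadrant $\Pi$ is a nonnegative multiple of $e^{-\langle(s,t),z_0\rangle}ds\,dt/(st)$. A Lévy measure is finite on $\{s>1\}$, so the multiple is zero. By Lemma 8, the family is a product. ∎

### Proof of Theorem 6

Call a supporting line an *edge* if the restriction of $\mu$ to it is neither zero nor a single atom. We use two observations.

- By Lemma 2(a), $\{D(b,\cdot)\le r\}$ has Jeffreys volume $V(r)$ whenever $F(b)<\infty$, even if $b\in\partial M$.
- For an event $E$, the gradient of $P_\theta(E)$ has Fisher norm at most $\frac12$, by Cauchy–Schwarz. By the coarea formula, almost every level set of $P_\theta(E)$ has finite Fisher length inside a given set of finite Jeffreys volume. Along a curve of finite length, $\sqrt{p_\theta}$ is Cauchy in $L^2(\mu)$, so $P_\theta$ converges in total variation.

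**Step 1: there is an edge.** Suppose a boundary point is an atom. Take it to be the origin, with $\mu\{0\}=1$, so that $P_\theta\{0\}=e^{-A(\theta)}$.

For almost every $\rho>\inf A$, the curve $\{A=\rho\}$ has finite length. It bounds an unbounded convex set, so it contains an arc going to infinity. Along any such arc, $P_\theta$ tends to a law with mass $e^{-\rho}\in(0,1)$ at the origin.

Let $u$ be a limit point of $\theta/|\theta|$. Since $p_\theta(z)=e^{-\rho-\langle\theta,z\rangle}$, the line $u^\perp$ supports $M$ and carries the limit law. It is an edge.

**Step 2: the family on an edge is regular and has exact weights.** Let the edge be $\{y=0\}$, with $M\subset\{y>0\}$. Let $A_0$ be its cumulant function, and let $\Theta_0$ be the projection of $\Theta$ on the $s$-axis. For $s\in\Theta_0$,
$$r(s,t)=A(s,t)-A_0(s)=-\ln P_\theta\{y=0\}$$
decreases in $t$ from $\infty$ to $0$. Write its inverse as $t=T(s,r)$.

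Suppose $A_0$ stays bounded at a finite endpoint $s_0$ of $\Theta_0$. The region where $s$ is near $s_0$ and $1\le r\le2$ lies in a sublevel set of $D((x,0),\cdot)$, for $x\in-A_0'(\Theta_0)$. So it has finite volume.

Hence $P_\theta$ converges as $s\to s_0$ along some level curve of $r$. The limit has positive mass off the edge and $A$ stays bounded, so $t$ stays bounded. This gives a point of $\Theta$ with $s=s_0$, a contradiction. So the edge family is regular, with parameter space $\Theta_0$.

Give its other objects the subscript 0, and put $G(x,y)=F_0(x)-F(x,y)$. For $x\in M_0$ and small $y\ge0$, identity (2) reads
$$\int e^{-n(D_0(x,s)+r+yt)}J\,d\theta=C(n)e^{-nG(x,y)}.\tag{8}$$
As $y\downarrow0$, we have $G\to0$ and $\hat t=G_y\uparrow\infty$.

Fix $x_0\in M_0$ and $n_1>n_0$. For rational $\lambda\ge1$, consider the measures
$$t_+e^{-\lambda\epsilon t}J\,d\theta\big/\hat t(x_0,\epsilon/n_1)$$
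in the coordinates $(s,r)\in\Theta_0\times[0,\infty)$. Differentiate (8) in $y$, and note that the contribution of $t<0$ stays bounded as $y\to0$. It follows that $e^{-n_1(D_0(x_0,s)+r)}$ has bounded integral against these measures.

Along a sequence $\epsilon\to0$ they therefore have vague limits $\omega_\lambda$. These are carried by $\{r=0\}$, since the normalizer diverges.

For large $n$, locally uniformly in $x$, the ratio of $e^{-n(D_0(x,s)+r)}$ to $e^{-n_1(D_0(x_0,s)+r)}$ vanishes at infinity. So we may pass to the limit:
$$\Omega_\lambda(x,n):=\frac{\int e^{-nD_0(x,s)}d\omega_\lambda}{\sqrt n\,C(n)}=\frac1{\sqrt n}\lim_\epsilon\frac{\hat t(x,\lambda\epsilon/n)}{\hat t(x_0,\epsilon/n_1)}.\tag{9}$$
Monotonicity of $\hat t$ shows that $\omega_1\ne0$. The right side of (9) shows that $\sqrt\lambda\,\Omega_\lambda(x,\lambda n)=\Omega_1(x,n)$.

For a test function $\chi$ on $M_0$, Laplace's method and $C(n)\sim2\pi/n$ give
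$$\int\chi(x)\,\Omega_\lambda(x,n)\,dx\to(2\pi)^{-1/2}\int\chi(-A_0')J_0\,d\omega_\lambda\qquad(n\to\infty).$$
Hence $\omega_\lambda=\omega_1/\sqrt\lambda$. So $\Omega_1(x,n)=g(x)$ does not depend on large $n$, and $g$ is positive and analytic. The same limit gives $d\omega_1=\sqrt{2\pi}\,g(-A_0')J_0\,ds$.

Thus $(gJ_0,g)$ are exact weights for the edge family, with
$$C_0(n)=\sqrt{n/2\pi}\;C(n).$$
Lemma 3 applies to every edge.

**Step 3: Gaussian and Tweedie edges.** If the edge is Gaussian, then $M$ contains a line. Also $n_0=0$, because $C=\sqrt{2\pi/n}\,C_0$ is a product of Laplace transforms that converge for all $n>0$. Lemma 8(i) gives a product.

If the edge is Tweedie, then $C(n)=2\pi/n$, so $n_0=0$. Put its atom at the origin, with $A_0=1/s$. Follow a level curve $\{A=\rho\}$ of finite length as $s\to\infty$. The limit law has no mass on $\{x>0,y=0\}$, so Step 1 produces a second edge through the origin. This edge has an atom, so it too is Tweedie.

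We may thus take $M=(0,\infty)^2$. Both projections of $\Theta$ are half-lines, so $\Theta$ contains no line. Let $E$ be a compact subset of the open quadrant. As $n\to0$, $A\to0$ uniformly on $E/n$, and therefore
$$\nu_n(E)/n\le(2\pi)^{-1}V\big(\max_{E/n}A\big)\to0.$$
Lemma 8(ii) gives a product.

**Step 4: expansion at a Gamma edge.** From now on $A_0=-k\ln s$ and $g(x)\propto\ell(\hat s)$, where $\hat s=k/x$. Either $\ell=s^\beta$ with $\beta\ne0,1$, or $\ell\in\{1,s+c\}$ with $c\ge0$. In the latter case we set $\beta=0$. A Gamma integral shows that $C$ is given by (3).

At $y=0$, uniqueness of Laplace transforms in (8) gives
$$J\,ds\,dt=J_0(s)\phi(r)\,ds\,dr,\qquad\int e^{-nr}\phi(r)\,dr=\sqrt{\frac{2\pi}n}\,\frac{\Gamma(N+\beta)}{\Gamma(N)N^\beta}.$$
By Stirling's series in a right half-plane and Laplace inversion, $\sqrt r\,\phi$ is smooth on $[0,\infty)$, and
$$\phi^2=2/r+\kappa(r),\qquad\kappa(0)=4\beta(\beta-1)/k.$$
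If $\beta=0$, then $\kappa\equiv0$. Thus $\det A''=A_0''\phi^2r_t^2$. In terms of $T$ this is
$$T_{ss}T_{rr}-T_{sr}^2=A_0''\,T_r\,(T_{rr}+\phi^2T_r).\tag{10}$$

We claim that, after rescaling $y$,
$$T(s,r)=\ell(s)^2/r+R(s,r),\qquad R\text{ smooth up to }r=0.\tag{11}$$
All estimates below are locally uniform in $s$.

As $t\to\infty$, we have $P_\theta(Y>0)\le r$, and the moments of $X$ stay bounded. Cauchy–Schwarz gives $\operatorname{Var}X=A_0''+O(\sqrt r)$ and $(EY)^2\le rEY^2$. It also gives
$$\operatorname{Cov}(X,Y)^2\le E[(X-EX)^2;Y>0]\,EY^2=O(\sqrt r)\operatorname{Var}Y.$$
So $\det A''=A_0''r_{tt}(1+O(\sqrt r))$, which means $-T_{rr}/T_r=2/r+O(r^{-1/2})$. Integrating twice, $B=rT$ tends to a positive limit $B_0(s)$ as $r\to0$.

The formula $e^r-1=e^{-A_0}\int_{y>0}e^{-sx-ty}d\mu$ now shows that $r$ is holomorphic and $O(1/\operatorname{Re}t)$, for $s$ near the positive axis and $\operatorname{Re}t$ large. By Vitali's theorem, $\lambda r(s,\lambda t)\to B_0(s)/t$ with all derivatives as $\lambda\to\infty$. Passing to inverse functions, every derivative of $B-B_0$ with respect to $\partial_s$ and $\vartheta=r\partial_r$ tends to zero.

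In particular $\hat t(x,y)\sim\sqrt{B_0(\hat s)/y}$. By (9), $B_0\propto\ell^2$, and we rescale $y$ so that $B_0=\ell^2$.

With $U=B-\vartheta B$, equation (10) becomes
$$rB_{rr}=\mathcal N:=\frac{A_0''\kappa U^2+U_s^2-B_{ss}\big(2U+\vartheta(\vartheta-1)B\big)}{A_0''U}.$$
At $r=0$ the numerator is $A_0''\kappa(0)\ell^4-4\ell^3\ell''=0$.

Write $O^*$ for a bound that also holds for all derivatives with respect to $\partial_s$ and $\vartheta$. From $\mathcal N=O^*(1)$ we get $B=\ell^2+O^*(r^{1/2})$. Suppose $B$ is a polynomial in $r$, with smooth coefficients, up to $O^*(r^{i+1/2})$. Then so is $\mathcal N$, with zero constant term. Dividing by $r$ and integrating twice gives the same statement for $B$ with $i+1$. This proves (11). Write $R\sim\sum_iR_i(s)r^i$.

We have $G=\min_{s,r}(D_0+r+yT)$. Substitute $r=\rho\sqrt y$ and apply the implicit function theorem. This gives
$$G=2\ell\sqrt y+G_2y+G_3y^{3/2}+O(y^2),\qquad G_2=R_0-2\ell'^2/A_0'',\tag{12}$$
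with coefficients evaluated at $\hat s$.

The exponent $D_0+r+yT$ is affine in $y$, and it is nonnegative for some $y>0$ because $G>0$ there. So for all small $y$,
$$D_0+r+yT\ge\tfrac12(D_0+r).\tag{13}$$

**Step 5: the term of order $y^{3/2}$.** By (13), we may cut (8) off near $(s,r)=(\hat s,0)$. The error is exponentially small in $n$, uniformly in small $y$.

For smooth compactly supported $f$ on $[0,\infty)$,
$$\int_0^\infty e^{-b/r}f(r)\frac{dr}{\sqrt r}=c_0(f)+c_1(f)b-2\sqrt\pi f(0)b^{1/2}+\tfrac43\sqrt\pi f'(0)b^{3/2}+O(b^2).$$
The linear functionals $c_0,c_1$ and the remainder are controlled by finitely many derivatives of $f$. Apply this in (8) with $b=ny\ell^2$, and use (12) on the right side.

The remainders are $O(y^2)$ times a fixed power of $n$. Taking $y$ to be a high negative power of $n$ shows that the coefficients of $y^{3/2}$ agree to all orders in $1/n$. The resulting identity is
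$$\mathcal T\Big(\ell^3+\frac jN\Big)=\ell^3-\frac{3\ell G_2}{2n}+\frac{3G_3}{4n^2},\qquad j=-k\Big(\frac32\ell R_0+\frac14\kappa(0)\ell^3\Big).\tag{14}$$
Here $\mathcal Tf$ is the Laplace expansion of $C_0(n)^{-1}\int e^{-nD_0}fJ_0\,ds$.

By scale invariance, $\mathcal T=\sum_iP_i(\partial)N^{-i}$, where $\partial=s\,d/ds$ and $P_i$ is a polynomial of degree $2i$. Applying $\mathcal T$ to $s^\zeta$ gives its symbol,
$$\tau_N(\zeta)=\sum_iP_i(\zeta)N^{-i}\sim\frac{\Gamma(N+\zeta)}{\Gamma(N+\beta)}N^{\beta-\zeta}.$$
As formal series,
$$\frac{\tau_{N+1}}{\tau_N}=\frac{N+\zeta}{N+\beta}\Big(1+\frac1N\Big)^{\beta-\zeta}.$$
So $\tau_N(\zeta)$ can be rational in $N$ only if $\zeta-\beta\in\mathbb Z$. Taking a logarithmic derivative in $\zeta$ shows that $\tau_N(\zeta)$ and $\partial_\zeta\tau_N(\zeta)$ are never both rational.

Let $\ell=s^\beta$ with $\beta\ne0,1$. The right side of (14) has degree at most two in $1/N$, so
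$$P_i(\partial)j=-P_{i+1}(3\beta)s^{3\beta}\qquad(i\ge2).$$
Thus $j$ is a finite sum of powers of $s$ times polynomials in $\ln s$. Consider its component $s^{3\beta}p(\ln s)$.

If $p$ is constant, then $(1+p/N)\tau_N(3\beta)$ is a polynomial of degree at most two in $1/N$. If $p$ is not constant, its leading coefficient gives $P_i(3\beta)=0$ for all $i\ge2$, so the same conclusion holds with $p$ replaced by 0.

Hence $2\beta\in\mathbb Z$. For $\beta>0$, $\tau_N(3\beta)$ is a polynomial of degree $2\beta$ in $1/N$. For $\beta<0$, it has $2|\beta|$ distinct poles. Therefore $\beta=\pm\frac12$.

**Step 6: identification.** For each remaining $\ell$ define a comparison function:
$$A^*=\begin{cases}-k\ln s+\ell(s)^2/t,&\beta=0,\\ -k\ln\big(s-1/(kt)\big),&\beta=-\frac12,\\ k\ln\big(1/s+1/(kt)\big),&\beta=\frac12.\end{cases}$$
By Lemma 4 it satisfies (8), with the same $A_0$ and $C$, and hence with the same $\phi$ and $V$. This holds whether or not $k$ is in the range of the table. The corresponding functions $T^*$ are
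$$\frac{\ell^2}r,\qquad\frac1{ks(1-e^{-r/k})},\qquad\frac s{k(e^{r/k}-1)}.$$
Each has the form (11) with the same $\ell$, so (12)–(14) hold for $A^*$ too.

Subtracting the two versions of (14) gives $P_i(\partial)[\ell(R_0-R_0^*)]=0$ for all $i\ge2$. The common zeros of these $P_i$ are the $\zeta$ for which $\tau_N(\zeta)$ is a polynomial of degree at most one in $1/N$. By Step 5 they are $\beta,\beta+1$ if $\beta=\pm\frac12$, and $0,1,2$ if $\beta=0$. None is a common multiple zero.

A change of parameter $t\mapsto t-a_1s-a_2$ subtracts an affine function from $R_0$. After such a change, $R_0=R_0^*$ if $\beta=\pm\frac12$. If $\beta=0$, then $R^*=0$ and, for some constant $b$,
$$R_0=bs^2\ \ \text{if }\ell=1,\qquad R_0=b/(s+c)\ \ \text{if }\ell=s+c.$$

Let $\psi$ be smooth with support bounded above. Identity (1) gives
$$\iint\psi(D_0+r+yT)J_0\phi\,ds\,dr=\int\psi(\rho+G)\,dV(\rho).$$
Subtract the starred version, divide by $y$, and let $y\to0$. By (11)–(13) and dominated convergence,
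$$\iint\psi'(D_0+r)(R-R^*)J_0\phi\,ds\,dr=(R_0-R_0^*)(\hat s)\int\psi'\,dV.\tag{15}$$

We show that $b=0$ when $\beta=0$. Take $\psi'$ in (15) to be $e^{-n\rho}$ times a cutoff. This gives
$$\sum_i\frac{\Gamma(i+\frac12)}{\Gamma(\frac12)}\,n^{-i}\,\mathcal TR_i=R_0.$$
So $R_i$ is a polynomial in $\partial$ of degree at most $2i$ applied to $R_0$, and $R_1=-s^2R_0''/k$. The coefficient of $r^{-1}$ in (10) is the following identity of rational functions:
$$A_0''R_1^2=(\ell^2R_2)''+6A_0''\ell^2R_3.$$
If $b\ne0$, it fails in each case.

- For $\ell=1$, the left side is a nonzero multiple of $s^2$ and the right side is constant.
- For $\ell=s$, the left side is a nonzero multiple of $s^{-4}$ and the right side is a multiple of $s^{-1}$.
- For $\ell=s+c$ with $c>0$, the left side has a pole of order six at $-c$, and the right side has a pole of order at most five.

Thus the right side of (15) vanishes in all cases. With $f=(R-R^*)J_0\phi$, we obtain
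$$\iint\psi(A_0(s)+r+sx)\,f\,ds\,dr=0$$
for every $x>0$ and every smooth $\psi$ with support bounded above.

We finish with the moment argument of Strichartz (1982). Differentiate $i$ times in $x$. Every such $\psi$ is the $i$th derivative of another, so the identity persists with a factor $s^i$ inserted. The region of integration is compact, and $s$ and $A_0(s)+r+sx$ separate its points. By the Stone–Weierstrass theorem, $f=0$.

Hence $T=T^*$ and $A=A^*$. This is a Gamma–Tweedie product when $\ell=1$, and it is equivalent to type III, IV or V otherwise. ∎
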